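# Exact Support Recovery and Convergence Rates for Sublinear $l^q$ Regularization: the Threshold $\delta^q$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study global minimizers of Tikhonov functionals with an $l^q$ penalty, $0<q<1$, for locally Lipschitz, weak\*-to-weakly closed operators. Suppose that the penalty-minimizing solution is unique and sparse. If regularization restricted to its support converges with rate $o(\delta^q)$, then the restricted and the full problem have the same minimizers in a wide window of regularization parameters. Hölder stability with exponent $\mu>q$ on the support alone therefore yields the exact support and the rate $O(\delta^\mu)$, without a range condition or a non-linearity condition. The threshold is sharp: for $\mu=q$ convergence can be arbitrarily slow under every parameter choice. We also prove converse results. In particular, for a linear operator with a unique penalty-minimizing solution, some a priori parameter choice gives a linear rate if and only if that solution is sparse.

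**MSC:** 65J20; 65J22, 47J06.

## 1 Introduction and Statement of the Results

Let $G\colon l^1\to V$ be a possibly non-linear operator, and suppose that the equation $G(u)=v$ is to be solved from data $v^\delta$ with $\|v^\delta-v\|\le\delta$. Sparse approximate solutions are obtained by minimizing

$$\mathcal T_{\alpha,v^\delta}(u):=\|G(u)-v^\delta\|^p+\alpha\mathcal R(u),\qquad \mathcal R(u):=\sum_{i\in\mathbb N}|u_i|^q,$$

with $0<q<1$. Grasmair [8, Thm. 5] proved the rate $O(\delta)$ in $l^1$ for a sparse $\mathcal R$-minimizing solution $u^\dagger$ at which $G$ is Gâteaux differentiable. He assumed that every unit vector $e_i$ lies in the range of the adjoint of $G'(u^\dagger)$, and that

$$\mathcal R(u)-\mathcal R(u^\dagger)\ge\gamma_1\|G'(u^\dagger)(u-u^\dagger)\|-\gamma_2\|G(u)-v\|\tag{1}$$

holds with $\gamma_1,\gamma_2>0$ whenever $\mathcal R(u)-\mathcal R(u^\dagger)$ and $\|G(u)-v\|$ lie below fixed positive bounds.

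For linear operators, more general non-convex penalties were treated in [3, 9]. The closest earlier result is that of [9]: for a unique, sparse minimizing solution, injectivity of the linear operator on the support gives the rate $O(\delta)$. The analogue for the residual method is in [11]. Non-linear operators were also studied in [15] under classical source conditions, and non-sparse solutions in [1] under range conditions. For $q=1$, linear rates for injective linear operators are proved in [6], converse results in [10], and exact support recovery under an additional condition on the operator in [13]. In statistics, the ability of the $l^q$ penalty to find the support in a linear regression model is known from [12].

This paper shows that, for Lipschitz operators, every rate faster than $\delta^q$ is decided by the finite dimensional problem on the support (Thm. 1). This gives rates for operators that are not differentiable or whose derivative is degenerate (Thm. 2). At the rate $\delta^q$ the reduction breaks down completely (Thm. 5). We also prove converse statements for the linear rate (Thm. 6). To our knowledge these theorems are new, except for the $O(\delta)$ bound in the cases covered by the works above.

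The standing assumptions are those of [8]:

- $V$ is a real reflexive Banach space, $p\ge1$, and $0<q<1$.
- If a bounded sequence in $l^1$ converges componentwise to $u$ and its images under $G$ converge weakly to $w$, then $G(u)=w$.
- The equation $G(u)=v$ has a solution in $l^q$.

Under these assumptions $\mathcal T_{\alpha,v^\delta}$ has a minimizer for all $\alpha>0$ and $v^\delta\in V$ [8, Thm. 2]. Minimizers are always understood to be global. Let $\mathcal R^\dagger$ be the infimum of $\mathcal R$ over all solutions and $M$ the set of solutions attaining it. We write $\|u\|_q:=\mathcal R(u)^{1/q}$, so that $\|u\|_1\le\|u\|_q$.

For a sparse $u^\dagger$, let $I$ be its support and $X:=\operatorname{span}\{e_i:i\in I\}$. A minimizer of $\mathcal T_{\alpha,v^\delta}$ over $X$ is called a *restricted minimizer*. For any solution $u^\dagger$ we define

$$E(\delta):=\sup_{\|v^\delta-v\|\le\delta}\ \inf\big\{\|u-u^\dagger\|_1: u\text{ minimizes }\mathcal T_{\alpha,v^\delta}\text{ for some }\alpha>0\big\}.$$

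No parameter choice, a priori or a posteriori, has a worst case error below $E(\delta)$. For sparse $u^\dagger$, the same quantity formed with restricted minimizers is denoted by $E_X(\delta)$.

**Theorem 1 (Exact Support).** *Let $G$ be locally Lipschitz and $M=\{u^\dagger\}$ with $u^\dagger$ sparse. Assume that $E_X(\delta)=o(\delta^q)$ or $E(\delta)=o(\delta^q)$ as $\delta\to0$. Then there exist $C_0,\alpha_0>0$ such that, whenever $\alpha>0$,*

$$\|v^\delta-v\|\le\delta\qquad\text{and}\qquad C_0\delta^{p-q}\le\alpha\le\alpha_0,\tag{2}$$

*the minimizers of $\mathcal T_{\alpha,v^\delta}$ are exactly the restricted minimizers. Each of them satisfies $\operatorname{sgn}u_i=\operatorname{sgn}u_i^\dagger$ for all $i\in\mathbb N$.*

*Proof.* See Section 2. □

Thus, for parameter choices satisfying (2), a rate that is $o(\delta^q)$ holds for the full method if and only if it holds for the method that is told the support. The exponent $p-q$ in (2) cannot be increased. Indeed, for the embedding $l^1\to l^2$ with $v=0$ and $v^\delta=\delta e_1$, zero is not a minimizer if $\alpha<\delta^{p-q}$.

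For explicit rates we use a condition that involves $G$ only on the finite dimensional space $X$. We call a sparse $u^\dagger\in M$ *$\mu$-stable on its support* if there exist $K>0$ and $\kappa\ge0$ such that

$$\|x-u^\dagger\|_1\le K\|G(x)-v\|^\mu+\kappa\big(\mathcal R(x)-\mathcal R^\dagger\big)_+\qquad\text{for all }x\in X\text{ near }u^\dagger.\tag{3}$$

Set $\beta(\alpha):=\alpha^{1/(p-\mu)}$ if $p>\mu$, and $\beta(\alpha):=0$ if $p=\mu=1$.

**Theorem 2 (Convergence Rates).** *Let $G$ be locally Lipschitz and $q<\mu\le1$. Assume that every element of $M$ is sparse and $\mu$-stable on its support. Then $M$ is finite, and there exist $C,C_0,\alpha_0>0$ with the following property. If (2) holds, then for every minimizer $u_\alpha^\delta$ of $\mathcal T_{\alpha,v^\delta}$ there is $u^\dagger\in M$ with*

$$\operatorname{sgn}u_\alpha^\delta=\operatorname{sgn}u^\dagger\qquad\text{and}\qquad\|u_\alpha^\delta-u^\dagger\|_q\le C\big(\delta^\mu+\beta(\alpha)^\mu+\kappa\,\delta^p/\alpha\big).\tag{4}$$

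*In particular, the error is $O(\delta^\mu)$ if $\alpha\asymp\delta^{p-\mu}$ (with $\alpha\le\alpha_0$ in the case $p=\mu=1$). If $\kappa=0$ at all points of $M$, the same rate is obtained with $\alpha=\delta^{p-q}|\log\delta|$, a choice that does not depend on $\mu$.*

*Proof.* See Section 2. □

**Proposition 3 (Stability on the Support).** *Let $G$ be locally Lipschitz and let $u^\dagger\in M$ be sparse. Then (3) holds*

1. *with $\mu=1$ and $\kappa=0$, if $G$ is Gâteaux differentiable at $u^\dagger$ and $G'(u^\dagger)$ is injective on $X$;*
2. *with $\mu=1$ and $\kappa=0$, if $G$ is linear;*
3. *with $\mu=1$, if $G|_X$ is piecewise affine with finitely many polyhedral pieces;*
4. *with $\kappa=0$ and some $\mu\in(0,1]$ independent of $q$, if $x\mapsto\|G(x)-v\|^2$ is real analytic on $X$ near $u^\dagger$ and has an isolated zero there.*

*Proof.* See Section 2. □

By Item 1, the range condition and inequality (1) can both be replaced by injectivity of a derivative on a finite dimensional space, provided that $M=\{u^\dagger\}$. Items 2 and 3 need no injectivity assumption. Item 4 applies to every injective analytic operator with values in a Hilbert space and a sparse solution. However degenerate its derivative is, all sufficiently small $q$ give the exact support and a Hölder rate.

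**Remark 4.** The hypotheses of [8, Thm. 5] imply $M=\{u^\dagger\}$ and (3) with $\mu=1$. Local Lipschitz continuity is assumed in [8] for the sparsity of minimizers, but not for the rate. Our error estimate, Lemma 10, does not need it and contains that theorem in full; see Remark 11. ■

For linear operators and sparse solutions, the order of convergence does not depend on $q\in(0,1)$. For non-linear operators the dependence can be drastic.

**Theorem 5 (Sharpness).** *Let $\psi\colon(0,\infty)\to(0,\infty)$ satisfy $\psi(\delta)\to0$ as $\delta\to0$. There exists an injective, continuously Fréchet differentiable operator $G\colon l^1\to l^2$, satisfying the standing assumptions with $v=0$ and $u^\dagger=e_1$, such that (3) holds with $\mu=q$ and $\kappa=0$, and*

$$E_X(\delta)=O(\delta^q),\qquad\text{but}\qquad E(\delta)\ge\psi(\delta)\quad\text{for all small }\delta>0.$$

*Proof.* See Section 2. □

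Hence $o(\delta^q)$ cannot be replaced by $O(\delta^q)$ in Theorem 1, nor $\mu>q$ by $\mu\ge q$ in Theorem 2. For the same operator, Theorem 2 shows that every penalty exponent $q'<q$ restores the rate $O(\delta^q)$.

**Theorem 6 (Converse Results).** *Let $u^\dagger\in l^q$ solve $G(u)=v$.*

1. *Let $G$ be bounded and linear. If $u^\dagger$ is not sparse, then*
$$\lim_{\delta\to0}\ \frac1\delta\ \inf_{\alpha>0}\ \sup_{\|v^\delta-v\|\le\delta}\operatorname{dist}_{l^1}\big(u^\dagger,\arg\min\mathcal T_{\alpha,v^\delta}\big)=\infty.$$
*Consequently, if $M=\{u^\dagger\}$, some a priori choice $\alpha(\delta)$ has worst case $l^1$ error $O(\delta)$ if and only if $u^\dagger$ is sparse.*

2. *Let $G$ be Fréchet differentiable at $u^\dagger$ with $\|G'(u^\dagger)e_i\|\to0$ as $i\to\infty$. If $u^\dagger$ is not sparse, then $\limsup_{\delta\to0}E(\delta)/\delta=\infty$.*

3. *Let $p>1$ and $\alpha=\delta^{p-1}$, and let $G$ be locally Lipschitz and Gâteaux differentiable at $u^\dagger$. The following are equivalent:*

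   *(a) For every $\tau>0$ there is $C_\tau>0$ such that, for all small $\delta$, the conditions $\|v^\delta-v\|\le\delta$ and $\mathcal T_{\alpha,v^\delta}(u)\le\inf\mathcal T_{\alpha,v^\delta}+\tau\delta^p$ imply $\|u-u^\dagger\|_1\le C_\tau\delta$.*

   *(b) $M=\{u^\dagger\}$, the solution $u^\dagger$ is sparse, and $G'(u^\dagger)$ is injective on $X$.*

*Proof.* See Section 2. □

**Remark 7.** Item 3 fails if (a) is required only for exact minimizers. Let $G(u)=(u_1)_+(u_2)_+\in\mathbb R$, $v=1$, and $u^\dagger=e_1+e_2$, so that $G'(u^\dagger)$ is not injective on $X$. By the inequality of arithmetic and geometric means, every minimizer has the form $\sqrt w\,u^\dagger$ with $w\ge0$. Comparison with $u^\dagger$ gives $|w-v^\delta|^p\le\delta^p+2\alpha|w-1|$, and so $w-1=O(\delta)$ for $\alpha=\delta^{p-1}$. Theorem 1 covers this example. ■

## 2 Proofs

### Preliminaries

For $a\neq0$ and $b\in\mathbb R$ we have

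$$|a|^q-|b|^q\le|a|^{q-1}\min\{|a-b|,|a|\}.\tag{5}$$

This is trivial if $|b|\ge|a|$, and otherwise follows from $|b|^q\ge|a|^{q-1}|b|$.

For a sparse $u^\dagger$, let $P$ be the coordinate projection onto $X$, and fix $\Lambda\ge1$ with $|u_i^\dagger|^{q-1}\le\Lambda$ for $i\in I$. By (5),

$$\mathcal R(u^\dagger)-\mathcal R(u)\le\mathcal R(u^\dagger)-\mathcal R(Pu)\le\Lambda\|Pu-u^\dagger\|_1.\tag{6}$$

The function $\mathcal R|_X$ is smooth and strictly concave near $u^\dagger$. We denote its gradient at $u^\dagger$ by $\xi$.

If the data are $G(w)$ with $w\in l^q$, comparison with $w$ shows that every minimizer $u$, for every $\alpha>0$, satisfies

$$\mathcal R(u)\le\mathcal R(w).\tag{7}$$

The same holds for restricted minimizers if $w\in X$. Finally, if $\|v^\delta-v\|\le\delta$, every minimizer satisfies

$$\mathcal T_{\alpha,v^\delta}(u)\le\delta^p+\alpha\mathcal R^\dagger.\tag{8}$$

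The first lemma is the usual convergence argument (compare [8, Thm. 2]) in a uniform form.

**Lemma 8.** *The set $M$ is non-empty and compact in $l^1$. For every open set $N\supset M$ there is $\alpha_0>0$ such that $\|v^\delta-v\|\le\delta$, $\delta^{p-q}\le\alpha\le\alpha_0$, and (8) imply $u\in N$.*

*Proof.* The conditions give $\delta\le\alpha^{1/(p-q)}$ and

$$\mathcal R(u)\le\mathcal R^\dagger+\delta^q,\qquad\|G(u)-v\|\le\delta+(\delta^p+\alpha\mathcal R^\dagger)^{1/p}.$$

All assertions therefore follow if every sequence in $l^q$ with $G(u^{(k)})\to v$ and $\limsup_k\mathcal R(u^{(k)})\le\mathcal R^\dagger$ has a subsequence converging in $l^1$ to an element of $M$.

Such a sequence is bounded in $l^1$, so a subsequence converges componentwise to some $u$. Closedness gives $G(u)=v$. By Fatou's lemma, $u\in M$ and $\mathcal R(u^{(k)})\to\mathcal R(u)$. Applying Fatou's lemma to the non-negative terms $|u_i^{(k)}|^q+|u_i|^q-|u_i^{(k)}-u_i|^q$ yields $\mathcal R(u^{(k)}-u)\to0$. □

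### Exact Support

We use the idea, found in [9, 11], that the penalty dominates terms that are linear in the coefficients outside the support. Condition (9) below resembles the conditions used for exact penalization with Hölder error bounds [14].

**Lemma 9.** *Let $u^\dagger\in M$ be sparse and let $G$ be Lipschitz near $u^\dagger$. Assume that for every $\varepsilon>0$,*

$$\mathcal R^\dagger-\mathcal R(x)\le\varepsilon\|G(x)-v\|^q\qquad\text{for all }x\in X\text{ sufficiently near }u^\dagger.\tag{9}$$

*Then there exist $r>0$ and $C_0\ge1$ with the following property. If $\|v^\delta-v\|\le\delta$ and $\alpha\ge C_0\delta^{p-q}$, then every minimizer $u$ with $\|u-u^\dagger\|_1<r$ satisfies $\operatorname{sgn}u=\operatorname{sgn}u^\dagger$.*

*Proof.* Let $L>0$ be a Lipschitz constant near $u^\dagger$. Choose successively $\theta\in(0,1)$, $\varepsilon>0$, and $C_0\ge1$ such that

$$pL(1+L)^{p-1}\theta^{p-q}<1,\qquad 8\varepsilon\le\theta^p,\qquad 2\varepsilon L^q\le1,\qquad 6C_0^{-p/(p-q)}\le\theta^p.$$

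Choose $r$ smaller than all $|u_i^\dagger|$, $i\in I$, and so small that (9) and the Lipschitz bound hold within distance $r$ of $u^\dagger$. Write

$$x:=Pu,\qquad z:=u-x,\qquad\rho:=\|G(u)-v^\delta\|,\qquad s:=\alpha^{1/(p-q)}.$$

We first show that $\rho$ and $\|z\|_1$ are small compared with $s$. We have $\|G(x)-v\|\le\rho+\delta+L\|z\|_1$ and $\|z\|_1^q\le\mathcal R(z)$. Hence (8) and (9) give

$$\rho^p+\alpha\mathcal R(z)\le\delta^p+\alpha\big(\mathcal R^\dagger-\mathcal R(x)\big)\le\delta^p+\alpha\varepsilon(\rho^q+\delta^q)+\tfrac\alpha2\mathcal R(z).$$

Since $\alpha t^q=s^{p-q}t^q\le s^p+t^p$ for $t\ge0$, and $\varepsilon\le1/2$, it follows that

$$\rho^p+\alpha\mathcal R(z)\le3\delta^p+4\varepsilon s^p\le\theta^ps^p.$$

Thus $\rho\le\theta s$ and $\mathcal R(z)\le\theta^ps^q\le(\theta s)^q$. In particular $\|z\|_1\le\theta s$, and therefore $\|z\|_1\le(\theta s)^{1-q}\mathcal R(z)$.

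Now we compare $u$ with $x$. Minimality of $u$ yields

$$\begin{aligned}\alpha\mathcal R(z)&\le(\rho+L\|z\|_1)^p-\rho^p\le pL(\rho+L\|z\|_1)^{p-1}\|z\|_1\\&\le pL(1+L)^{p-1}\theta^{p-q}\,\alpha\mathcal R(z).\end{aligned}$$

By the choice of $\theta$, this forces $z=0$. The signs on $I$ agree by the choice of $r$. □

*Proof (of Theorem 1).* We verify (9). Let $x\in X$ and $t:=\|G(x)-v\|$. If $t=0$, then $\mathcal R(x)\ge\mathcal R^\dagger$. If $t>0$, regard $G(x)$ as data with noise level $t$. By (6) and (7), every minimizer and every restricted minimizer $u$ for these data satisfies $\mathcal R^\dagger-\mathcal R(x)\le\Lambda\|u-u^\dagger\|_1$. Therefore

$$\mathcal R^\dagger-\mathcal R(x)\le\Lambda\min\{E(t),E_X(t)\}=o(t^q).$$

As $t\to0$ for $x\to u^\dagger$, this proves (9).

By Lemmas 8 and 9 there are $C_0,\alpha_0$ such that, under (2), all minimizers have the signs of $u^\dagger$ and hence lie in $X$. Since a minimizer exists, the minimal values over $l^1$ and over $X$ agree. So do the two sets of minimizers. □

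### Convergence Rates

**Lemma 10.** *Let $u^\dagger\in M$ be sparse and $q<\mu\le1$. Assume that there are $K>0$ and $L,\kappa\ge0$ with*

$$\|Pu-u^\dagger\|_1\le K\big(\|G(u)-v\|+L\|u-Pu\|_1\big)^\mu+\kappa\big(\mathcal R(u)-\mathcal R^\dagger\big)_+\tag{10}$$

*for all $u\in l^q$ in an $l^1$ neighbourhood of $u^\dagger$. Then there exist $r,\alpha_1,C>0$ such that $\|v^\delta-v\|\le\delta$, $\alpha\le\alpha_1$, $\|u-u^\dagger\|_1<r$, and (8) imply*

$$\|G(u)-v^\delta\|\le C\eta,\qquad\|u-u^\dagger\|_1\le C(\eta^\mu+\eta^p/\alpha),\qquad\text{where }\eta:=\delta+\beta(\alpha).$$

*Proof.* Choose $r\le1$ so small that (10) holds within distance $r$ of $u^\dagger$ and $\Lambda KL^\mu r^{\mu-q}\le1/2$. Define $x,z,\rho$ as in Lemma 9, and let $d:=\|x-u^\dagger\|_1$.

We have $\|z\|_1^\mu\le r^{\mu-q}\mathcal R(z)$, and (8) gives $\mathcal R(u)-\mathcal R^\dagger\le\delta^p/\alpha$. Thus (10) implies

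$$d\le K(\rho^\mu+\delta^\mu)+\frac{\mathcal R(z)}{2\Lambda}+\kappa\frac{\delta^p}\alpha.\tag{11}$$

By (6) and (8), $\rho^p+\alpha\mathcal R(z)\le\delta^p+\alpha\Lambda d$. Inserting (11), we find

$$\rho^p+\tfrac\alpha2\mathcal R(z)\le(1+\Lambda\kappa)\delta^p+\alpha\Lambda K(\rho^\mu+\delta^\mu).$$

For all $t\ge0$ we have $\alpha\Lambda Kt^\mu\le t^p/2+C'\beta(\alpha)^p$ with a constant $C'$. This is Young's inequality if $p>\mu$, and it holds for $\alpha\le\alpha_1:=1/(2\Lambda K)$ if $p=\mu=1$. Consequently

$$\rho^p+\alpha\mathcal R(z)\le C''\eta^p.$$

The claims follow from this inequality, from (11), and from $\|u-u^\dagger\|_1=d+\|z\|_1\le d+\mathcal R(z)$. □

*Proof (of Theorem 2).* Let $u^\dagger\in M$. Since $G$ is Lipschitz near $u^\dagger$ and $\mathcal R(Pu)\le\mathcal R(u)$, condition (3) implies (10). It also implies (9). Indeed, if $x\in X$ is near $u^\dagger$ and $\mathcal R(x)<\mathcal R^\dagger$, then (6) gives $\mathcal R^\dagger-\mathcal R(x)\le\Lambda K\|G(x)-v\|^\mu$, and $\mu>q$.

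Every $u\in M$ satisfies (8) with $\delta=0$ and $v^\delta=v$, for every $\alpha$. If in addition $\|u-u^\dagger\|_1<r$, Lemma 10 gives $\|u-u^\dagger\|_1\le2C\beta(\alpha)^\mu$. Letting $\alpha\to0$ shows that $u=u^\dagger$. Hence the compact set $M$ is discrete, and so it is finite.

Around each point of $M$ take an open ball on which (3) holds and Lemmas 9 and 10 apply. Apply Lemma 8 to the union of these balls. For suitable $C_0,\alpha_0$, condition (2) then implies that every minimizer $u_\alpha^\delta$ lies in one of the balls, has the signs of its centre $u^\dagger$, and satisfies $\|G(u_\alpha^\delta)-v\|\le(C+1)\eta$. In particular $u_\alpha^\delta\in X$, and (3) and (8) yield

$$\|u_\alpha^\delta-u^\dagger\|_1\le K(C+1)^\mu\eta^\mu+\kappa\delta^p/\alpha.$$

On the finite dimensional space $X$, the quasi-norm $\|\cdot\|_q$ is equivalent to $\|\cdot\|_1$. This proves (4).

Because $\mu>q$, both stated parameter choices satisfy (2) and $\beta(\alpha)=O(\delta)$ for small $\delta$. For the first one, also $\delta^p/\alpha=O(\delta^\mu)$. □

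**Remark 11.** Assume the hypotheses of [8, Thm. 5]. For $u\in M$, inequality (1) gives $G'(u^\dagger)(u-u^\dagger)=0$, and the range condition then gives $u=u^\dagger$. The range condition also yields $\|Ph\|_1\le c\|G'(u^\dagger)h\|$ for all $h\in l^1$. Together with (1) this is (10) with $\mu=1$ and $L=0$. Those $u$ near $u^\dagger$ that violate the bounds attached to (1) are covered by enlarging $K$ and $\kappa$. Lemmas 8 and 10 now reproduce the rate of [8], without any continuity assumption on $G$. ■

*Proof (of Proposition 3).* 1. A Lipschitz map on a finite dimensional space that is Gâteaux differentiable at a point is Fréchet differentiable there. Thus, for $x\in X$ and some $c>0$,

$$\|G(x)-v\|\ge c\|x-u^\dagger\|_1-o(\|x-u^\dagger\|_1).$$

2\. We use an argument that is well known for matrices (see for instance [7]). If $Gh=0$ with $0\ne h\in X$, then $u^\dagger\pm th$ are solutions. For small $t>0$, strict concavity gives $\mathcal R(u^\dagger+th)+\mathcal R(u^\dagger-th)<2\mathcal R^\dagger$, which is impossible. Hence Item 1 applies.

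3\. There is a continuous, positively homogeneous map $H\colon X\to V$ with $G(u^\dagger+h)=v+H(h)$ for small $h\in X$. Suppose that $H(h)=0$ and $h\ne0$. For small $t>0$, the point $u^\dagger+th$ is a solution, and so

$$\mathcal R^\dagger\le\mathcal R(u^\dagger+th)<\mathcal R^\dagger+t\langle\xi,h\rangle.$$

Thus $\langle\xi,h\rangle>0$. By compactness of the unit sphere of $X$, there is $c>0$ with $\|H(h)\|+\langle\xi,h\rangle_+\ge c\|h\|_1$ on $X$. Since $\mathcal R(u^\dagger+h)-\mathcal R^\dagger=\langle\xi,h\rangle+o(\|h\|_1)$, we obtain (3).

4\. By the Łojasiewicz inequality [2, §6], a real analytic function $f$ with an isolated zero at $u^\dagger$ satisfies $|f(x)|\ge c\|x-u^\dagger\|_1^n$ near $u^\dagger$, for some $c>0$ and $n\ge2$. Take $f(x)=\|G(x)-v\|^2$ and $\mu=2/n$. □

### Sharpness

*Proof (of Theorem 5).* Let $m>1/q$ be an odd integer and $c:=(q/4)^{1/q}$. Choose $t_n\in(0,1)$ with $n\,t_n^{mq-1}\le q/4$. Choose a strictly decreasing null sequence $(\delta_n)_{n\ge1}$ such that $\psi(\delta)\le qt_n/2$ for all $\delta\le\delta_n$, and put $\sigma_j:=2^{-j}\delta_j$. Writing $t=1-u_1$, define $G(u)=(G(u)_j)_{j\ge0}\in l^2$ by

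$$G(u)_0:=u_2-c|t|^{1/q},\qquad G(u)_j:=\sigma_j(u_{j+2}-t^m)\quad\text{for }j\ge1.$$

This operator is continuously Fréchet differentiable because $1/q>1$. It is closed because each component depends continuously on two coordinates of $u$. If $G(u)=G(u')$, then $u_{j+2}-u'_{j+2}=t^m-(t')^m$ for all $j\ge1$. Letting $j\to\infty$ gives $t=t'$, and then $u=u'$. So $G$ is injective, and $u^\dagger=e_1$ is the only solution of $G(u)=0$.

For every $x=(1-t)e_1\in X$ we have $\|G(x)\|\ge c|t|^{1/q}$, which is (3) with $\mu=q$ and $\kappa=0$. Let $x$ be a restricted minimizer for $\alpha=\delta^{p-q}$, and let $\rho=\|G(x)-v^\delta\|$. Comparison with $e_1$ and (6) give

$$\rho^p\le\delta^p+\alpha|t|\le\delta^p+c^{-q}\delta^{p-q}(\rho+\delta)^q.$$

Since $p>q$, it follows that $\rho=O(\delta)$ and $|t|=O(\delta^q)$. Thus $E_X(\delta)=O(\delta^q)$.

For the lower bound, consider

$$w^{(n)}:=\big(1-t_n,\ c\,t_n^{1/q},\ \underbrace{t_n^m,\dots,t_n^m}_{n\text{ times}},\ 0,0,\dots\big).$$

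We have

$$\mathcal R(w^{(n)})\le(1-qt_n)+\frac q4t_n+n\,t_n^{mq}\le1-\frac q2t_n,\qquad\|G(w^{(n)})\|\le\Big(\sum_{j>n}\sigma_j^2\Big)^{1/2}\le\delta_{n+1}.$$

Let $\delta_{n+1}\le\delta\le\delta_n$. Then $v^\delta:=G(w^{(n)})$ is admissible. By (6) with $\Lambda=1$ and by (7), every minimizer $u$ for these data and for any $\alpha>0$ satisfies

$$\|u-e_1\|_1\ge1-\mathcal R(u)\ge qt_n/2\ge\psi(\delta).$$

Hence $E(\delta)\ge\psi(\delta)$ for all $0<\delta\le\delta_1$. □

### Converse Results

The proof of Item 1 averages over the vertices of a cube, as in Assouad's lemma from statistics [5]. Here concavity of the penalty turns this into a lower bound at the single solution $u^\dagger$.

*Proof (of Theorem 6, Item 1).* Let $I$ be the infinite support of $u^\dagger$, and fix $N>0$.

*Choice of the noise.* The sequence $(e_i)$ is bounded and tends to zero componentwise. By reflexivity and closedness, $Ge_i\rightharpoonup0$. Let $B$ be the unit ball of $V^*$, which is weak\* compact. The functions $\zeta\mapsto|\langle\zeta,Ge_i\rangle|$, $i\in I$, are continuous on $B$, uniformly bounded, and tend to zero pointwise. By the Riesz representation theorem and dominated convergence, they tend to zero weakly in $C(B)$.

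By Mazur's lemma, some convex combination of these functions has supremum at most $1/N$. Hence there are a finite set $J\subset I$ and numbers $\lambda_i>0$ with

$$\sum_{i\in J}\lambda_i=N,\qquad\Big\|\sum_{i\in J}\omega_i\lambda_iGe_i\Big\|\le1\quad\text{for all }\omega\in\{-1,1\}^J.$$

Let $\delta$ be so small that $4\delta\lambda_i\le|u_i^\dagger|$ for $i\in J$, and let $\alpha>0$ be arbitrary. For each $\omega$, the data $v^\omega:=v+\delta\sum_{i\in J}\omega_i\lambda_iGe_i$ are admissible. Let $u^\omega$ be any minimizer for $v^\omega$.

*Neighbouring vertices.* Let $\omega,\omega'$ differ only at $i$, with $\omega_i=-1$ and $\omega_i'=1$. Put $s:=2\delta\lambda_i$, $a:=u_i^\omega$, and $b:=u_i^{\omega'}$. We claim that

$$|a-u_i^\dagger|+|b-u_i^\dagger|\ge s.\tag{12}$$

Add the inequalities

$$\mathcal T_{\alpha,v^\omega}(u^\omega)\le\mathcal T_{\alpha,v^\omega}(u^{\omega'}-se_i),\qquad\mathcal T_{\alpha,v^{\omega'}}(u^{\omega'})\le\mathcal T_{\alpha,v^{\omega'}}(u^\omega+se_i).$$

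Since $v^{\omega'}=v^\omega+sGe_i$, the residual terms cancel. What remains is

$$f(b-s)\le f(a),\qquad\text{where }f(t):=|t+s|^q-|t|^q.$$

By strict concavity, $f$ is strictly decreasing on each of the intervals $(0,\infty)$ and $(-\infty,-s)$.

Suppose that (12) fails. Then $a$, $a+s$, $b-s$, and $b$ have distance less than $2s\le|u_i^\dagger|$ from $u_i^\dagger$, so they all have the sign of $u_i^\dagger$. Thus $a$ and $b-s$ lie in the same one of the two intervals, and $b-s\ge a$. This contradicts $|b-a|<s$ and proves (12).

*Averaging.* Pairing the vertices along the $i$-th direction and using (12), we obtain

$$2^{-|J|}\sum_\omega\|u^\omega-u^\dagger\|_1\ge\sum_{i\in J}2^{-|J|}\sum_\omega|u_i^\omega-u_i^\dagger|\ge\sum_{i\in J}\delta\lambda_i=N\delta.$$

The minimizers were arbitrary. So for at least one $\omega$, all minimizers have distance at least $N\delta$ from $u^\dagger$. This holds for every $\alpha$ and all $\delta$ below a bound independent of $\alpha$, which proves the limit. The stated equivalence follows from Theorem 2 and Proposition 3, Item 2. □

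*Proof (of Theorem 6, Item 2).* Let $I$ again be the infinite support of $u^\dagger$. For $t>0$, let $S:=\{i\in I:|u_i^\dagger|\le t\}$ and $h:=\sum_{i\in S}u_i^\dagger e_i\neq0$. As $t\to0$, we have $\|h\|_1\to0$ and $\min S\to\infty$. The assumptions on $G$ therefore give

$$\delta:=\max\big\{\|G(u^\dagger-h)-v\|,\ \|h\|_1^2\big\}=o(\|h\|_1).$$

Let $u$ be a minimizer for the data $G(u^\dagger-h)$ and any $\alpha>0$. Put $d_i:=\min\{|u_i-u_i^\dagger|,|u_i^\dagger|\}$. By (7) and (5),

$$\sum_{i\in S}|u_i^\dagger|^q\le\mathcal R(u^\dagger)-\mathcal R(u)\le\sum_{i\in I}|u_i^\dagger|^{q-1}d_i.$$

Rearranging, we find

$$\sum_{i\in S}|u_i^\dagger|^{q-1}\big(|u_i^\dagger|-d_i\big)\le\sum_{i\in I\setminus S}|u_i^\dagger|^{q-1}d_i.$$

All terms are non-negative. The weights $|u_i^\dagger|^{q-1}$ are at least $t^{q-1}$ on the left and at most $t^{q-1}$ on the right. Hence $\|h\|_1\le\sum_{i\in I}d_i\le\|u-u^\dagger\|_1$. Thus $E(\delta)/\delta\ge\|h\|_1/\delta\to\infty$ as $t\to0$. □

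*Proof (of Theorem 6, Item 3).* Assume (b). By Proposition 3, Item 1, and the Lipschitz continuity of $G$, inequality (10) holds with $\mu=1$. Any $u$ as in (a) satisfies (8) with $\delta$ replaced by $(1+\tau)^{1/p}\delta$. Lemmas 8 and 10, applied with this noise level, give (a).

Now assume (a). We take exact data $v^\delta=v$ and let $u$ be a minimizer for $\alpha=\delta^{p-1}$. For small $\delta$ we have $\|u-u^\dagger\|_1\le C_1\delta$, and so $\rho:=\|G(u)-v\|\le LC_1\delta$, where $L>0$ is a Lipschitz constant near $u^\dagger$.

We bound the non-zero coefficients from below as in [8, Thm. 4] and [4]. If $u_i\ne0$, compare $u$ with $u-t\operatorname{sgn}(u_i)e_i$, divide by $t$, and let $t\downarrow0$. This gives

$$\alpha q|u_i|^{q-1}\le pL\rho^{p-1}\le pL(LC_1)^{p-1}\alpha.$$

The non-zero coefficients of $u$ are thus bounded away from zero, uniformly in $\delta$. Letting $\delta\to0$, the same is true for $u^\dagger$. Hence $u^\dagger$ is sparse.

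Now (6) is available and shows that

$$\inf\mathcal T_{\alpha,v}\ge\alpha\mathcal R(u)\ge\alpha\mathcal R(u^\dagger)-\Lambda C_1\delta^p.$$

Applying (a) with $\tau=1+\Lambda C_1$, we conclude that, for all small $\delta>0$,

$$\mathcal R(w)\le\mathcal R(u^\dagger)\ \text{ and }\ \|G(w)-v\|\le\delta\qquad\Longrightarrow\qquad\|w-u^\dagger\|_1\le C_\tau\delta.\tag{13}$$

Taking $w\in M$ and letting $\delta\to0$ proves that $M=\{u^\dagger\}$.

Finally, let $h\in X$ satisfy $G'(u^\dagger)h=0$. Replacing $h$ by $-h$ if necessary, we may assume that $\langle\xi,h\rangle\le0$. For small $t>0$, concavity gives $\mathcal R(u^\dagger+th)\le\mathcal R(u^\dagger)$, while $\|G(u^\dagger+th)-v\|=o(t)$. By (13), $t\|h\|_1=o(t)$, and so $h=0$. □

## 3 Summary

For a locally Lipschitz operator with a unique, sparse $\mathcal R$-minimizing solution, $l^q$ regularization in the window (2) coincides with regularization on the true support, provided that the latter can converge faster than $\delta^q$. Stability with exponent $\mu>q$ on the support therefore gives the exact support and the rate $O(\delta^\mu)$. At $\mu=q$ no general rate exists, so the choice of $q$ determines how degenerate an operator the method is guaranteed to handle. Sparsity is necessary for a linear rate for all linear operators under a priori parameter choices, and under arbitrary choices when $G$ is Fréchet differentiable at $u^\dagger$ with $\|G'(u^\dagger)e_i\|\to0$.
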